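# Matcha without an Error Floor: Global Linear Convergence to the Optimal Hop Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks lose accuracy when the connectivity of the test graph differs from that of the training graph. Matcha (Bao et al., 2025) responds by tuning the hop-aggregation weights on a clustering loss built from pseudo-labels. However, its convergence theorem bounds only an averaged gradient norm, has an error floor quadratic in the Lipschitz constant of the pseudo-labeler, and says nothing about accuracy. We first show that Lipschitz continuity is not enough for convergence: on a 96-node forest, every prediction flips infinitely often. We then show that, in a Gaussian model containing that of Bao et al., each step of Matcha is an exact scalar multiple of a supervised gradient. As a result, the last iterate reaches the optimal accuracy at a linear rate, up to a sampling error of $O(1/N)$ on homogeneous bounded-degree graphs with $N$ nodes. For $C$ symmetric classes in dimension $D$, this holds from every positively aligned initialization, with soft or hard pseudo-labels, if and only if the alignment $\rho$ of the classifier satisfies $D\rho^2\ge C-1$. When the loss is computed on the logits, the threshold disappears, and asymptotic optimality extends to the contextual stochastic block model at large degree.

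## 1 Introduction

A graph neural network (GNN) learns how much to trust a node's neighbors from the graph on which it is trained. When degree or homophily changes at deployment, this trust becomes miscalibrated. For example, neighbors that are informative in one social network may be pure noise in another. Test-time adaptation (TTA) seeks to repair the model using only the unlabeled target graph.

Matcha (Bao et al., 2025) alternates between two operations. A base method, `BaseTTA`, produces pseudo-labels. The hop weights $\gamma$ then take a gradient step on the prediction-informed clustering (PIC) loss $\mathcal L$, with the pseudo-labels frozen. For an $L$-Lipschitz `BaseTTA` and a $\beta$-smooth loss, Theorem 4.1 of that paper gives

$$\frac1T\sum_{t<T}|\nabla\mathcal L(\gamma_t)|^2\le \frac{2\beta\|M\|_2^2}{T}\mathcal L(\gamma_0)+O(L^2\|M\|_2^2),\tag{1}$$

where $M$ stacks the hop representations. For a softmax layer with weights $W$, their floor is $4\|W\|_2^2\|M\|_2^2$. It grows linearly with the number of nodes and diverges for hard pseudo-labels. Bao et al. separately compute the accuracy-optimal weights in a Gaussian model, but do not show that Matcha finds them.

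In this paper, we determine when it does. On their Gaussian model and its multi-class extension, the unmodified algorithm satisfies

$$\mathbb E[\mathrm{Acc}_*-\mathrm{Acc}(\gamma_T)]=O(e^{-cT}+1/N)\tag{2}$$

above a sharp threshold on the classifier. Compared with (1), this bound concerns the last iterate and the global optimum, has a linear rate, and does not deteriorate as $L\to\infty$. It uses assumptions on the data in place of Lipschitz continuity and smoothness, and we show that some further assumption is necessary. Our contributions are the following.

- **An exact decomposition** writes each step as a multiple of a supervised gradient plus a remainder. In the Gaussian model, the remainder is zero for every node-wise `BaseTTA`.
- **Global linear convergence** holds on any graph with a positive multiplier and a small remainder (Theorem 4.1). For Gaussian data, only sampling error is left (Theorems 4.2 and 4.4).
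- **A sharp threshold** separates global convergence from possible collapse to chance accuracy (Theorem 4.4). Computing the loss on the logits avoids the collapse and also handles random degrees and homophily (Theorem 4.5).

## 2 Related works

**Graph adaptation under structure shift.** We know of no convergence guarantee for Matcha beyond (1). Hsu et al. (2026) bound the error gap of a pre-trained GNN and adapt the balance between a node and its neighbors according to their signal-to-noise ratios. Noh and Ha (2026) prove finite-sample bounds for estimating shifted connection probabilities, with access to the source graph. Neither bound concerns the trajectory of adapted hop weights.

**Self-training** is known to reach the Bayes classifier in two-class mixtures (Frei et al., 2022; Wang and Wibisono, 2023). The latter work is the closest to ours. It uses Stein's identity to reduce the population dynamics to two directions, and obtains a linear rate for the square loss with conjugate labels. These works train a classifier with a per-sample loss. Matcha trains the featurizer with a variance ratio over all $D$ coordinates, which is the source of our threshold.

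**Unsupervised discriminant analysis** includes Fisher-EM (Bouveyron and Brunet, 2012) and methods that recover Fisher's direction from two-component mixtures (Martín-Clemente and Zarzoso, 2020; Wang et al., 2020; Davis et al., 2021). Our model reduces to such a mixture when $C=2$ and $D=1$.

**Proof techniques.** We borrow Gaussian conditioning from Brillinger (1982) and Li and Duan (1989), and the norm-growth identity for scale-invariant losses from Arora et al. (2019). The treatment of biased gradients follows Ajalloeian and Stich (2020), the passage from population to sample follows Balakrishnan et al. (2017), and the coloring argument follows Janson (2004).

## 3 Analysis

This section studies what a step of Matcha does. Subsection 3.1 fixes notation, Subsection 3.2 gives the counterexample, Subsection 3.3 decomposes the step, and Subsection 3.4 determines when it improves the representation.

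### 3.1 Preliminaries

**Notation.** Node $i$ has a label $y_i\in\{1,\dots,C\}$ and a matrix $H_i\in\mathbb R^{D\times(K+1)}$, $K\ge1$, whose columns are its $0$-hop to $K$-hop representations. `BaseTTA` outputs a probability vector $\hat y_i$. We regard $(H,y,\hat y)$ as random, either by choosing a uniform node or under a population law. We write $|\cdot|$ for Euclidean and Frobenius norms. For random vectors, $\langle A,A'\rangle=\mathbb E[A^\top A']$ and $\|A\|^2=\langle A,A\rangle$. Let

$$\bar H=H-\mathbb EH,\qquad z=\bar H\gamma,\qquad \hat z=z/\|z\|,\qquad S=\mathbb E[\bar H^\top\bar H].$$

We assume $S\succ0$ and denote its condition number by $\kappa$.

**Matcha.** Omitting empty pseudo-classes, define

$$\Pi A=\sum_c\hat y_c\frac{\mathbb E[\hat y_cA]}{\mathbb E\hat y_c},\qquad B=\sum_c\frac{\mathbb E[\hat y_c\bar H]^\top\mathbb E[\hat y_c\bar H]}{\mathbb E\hat y_c}.$$

The operator $\Pi$ is self-adjoint, and $0\preceq\Pi\preceq I$ by Cauchy–Schwarz. The PIC loss is the ratio of intra-class to total variance, which equals $1-\langle\hat z,\Pi\hat z\rangle=1-\gamma^\top B\gamma/\gamma^\top S\gamma$. Matcha iterates $\gamma_{t+1}=\gamma_t+\eta G_t$, where

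$$G=\frac{2}{\gamma^\top S\gamma}\Big(B\gamma-\frac{\gamma^\top B\gamma}{\gamma^\top S\gamma}S\gamma\Big).\tag{3}$$

On a degenerate sample with $z=0$ we set $G=0$. Since $G\perp\gamma$, the norm $|\gamma_t|$ never decreases.

**Representation quality.** Let $\mu_c$ be the centered class means of the $0$-hop representation, and let $F=\mu_y/\|\mu_y\|$. We measure quality by the correlation $J(\gamma)=\langle F,\hat z\rangle$. It is maximized by the supervised least-squares solution $\gamma_*=S^{-1}\mathbb E[\bar H^\top F]$. We assume that $J_*=J(\gamma_*)$ lies in $(0,1)$.

### 3.2 Lipschitz continuity is not enough

**Proposition 3.1 (Perpetual rotation).** *There is an undirected forest on 96 nodes, with $C=D=2$, one-hop mean aggregation and a fixed softmax classifier, on which the following holds. For every $\eta>0$ and $\gamma_0\neq0$, Matcha changes the predicted class of every node infinitely often.*

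The classifier is Lipschitz, and $\mathcal L$ has bounded Hessian on $\{|\gamma|\ge|\gamma_0|\}$, which contains the whole path. These are the properties used to prove (1), so they cannot imply that the predictions converge.

### 3.3 Gain and leak

Decompose

$$\Pi\hat z=\alpha F+\alpha'\hat z+R,\qquad \langle R,F\rangle=\langle R,\hat z\rangle=0.$$

We call $\alpha$ the *gain*. It measures how much true signal the pseudo-class centroids add to the current representation. We call $e=S^{-1/2}\mathbb E[\bar H^\top R]$ the *leak*. It is the part of the residual that the hop weights can fit.

**Proposition 3.2 (Decomposition).** *For any data and any pseudo-labels, $|\alpha|\le\bar\alpha:=(1-J_*^2)^{-1/2}$ and*

$$G=2\alpha\nabla J(\gamma)+\frac{2}{\|z\|}S^{1/2}e.\tag{4}$$

**Gaussian hop model.** Let the classes have priors $\pi_c\ge\pi_{\min}>0$ and means $\mu_c$, not all zero, with $\mathbb E\mu_y=0$. The model is

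$$H=\mu_ya^\top+\Gamma^{1/2}\,\Xi\,\Sigma^{1/2}.$$

Here $\Xi$ has i.i.d. standard Gaussian entries independent of $y$, the covariances $\Gamma,\Sigma$ are positive definite, and $a=(a_0,\dots,a_K)$ has $a_0=1$. Bao et al. study $C=2$, $\Gamma=I$, $a_k=2h^{(k)}-1$ and $\Sigma=\mathrm{diag}(1/d^{(k)})$, where $h^{(k)}$ and $d^{(k)}$ are the $k$-hop homophily and degree.

In this model,

$$z=\sqrt{\gamma^\top\Sigma\gamma}\,(s+n),\qquad s=r\mu_y,\qquad r=\frac{a^\top\gamma}{\sqrt{\gamma^\top\Sigma\gamma}},\qquad n\sim\mathcal N(0,\Gamma).$$

As in their definition of representation degradation, let $\mathrm{Acc}(\gamma)=\sup_g\mathbb P(g(z)=y)$. Let $\mathrm{Acc}_*=\max_\gamma\mathrm{Acc}(\gamma)$.

Below, $c_1,c_2>0$ and the constants hidden in $\lesssim$ depend only on the model, on $\gamma_0$, and on the lower bounds $\alpha_0,\pi_0,\tau_0$ when these appear. They never depend on $N$, $T$, $\eta$ or $L$.

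**Proposition 3.3 (No leak).** *In the Gaussian hop model, let $\hat y=f(z)$ for any measurable $f$.*

*(a) The leak is zero, so $G=2\alpha\nabla J$.*

*(b) Accuracy is maximized at $\gamma_*\propto\Sigma^{-1}a$, and $\mathrm{Acc}_*-\mathrm{Acc}(\gamma)\lesssim J_*-J(\gamma)$.*

*(c) For $r>0$,*

$$\frac{\alpha}{J}=\frac{\langle s,\Pi(s+n)\rangle}{\|s\|^2}-\frac{\langle n,\Pi(s+n)\rangle}{\|n\|^2}.\tag{5}$$

*If moreover $1-\mathbb E\hat y_y\le\theta\pi_{\min}$ with $\theta\le\frac12$, then*

$$\frac\alpha J\ge1-2\theta-2\sqrt{\theta\|\Gamma\|_2}\Big(\frac1{\|s\|}+\frac{\|s+n\|}{\|n\|^2}\Big).$$

Thus `BaseTTA` affects only the length and sign of the step. By (5), the step helps exactly when the pseudo-classes capture a larger share of the signal than of the noise. Sufficiently accurate pseudo-labels always do.

### 3.4 When is the gain positive?

**Symmetric classes.** Take uniform priors, $\Gamma=I$ and $P=I_C-\mathbf 1\mathbf 1^\top/C$. Let $U=[\mu_1,\dots,\mu_C]$ satisfy $U^\top U=\nu^2P$, with $\nu>0$. A *classifier with alignment* $\rho\in(0,1]$ is a map

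$$f(z)=\mathrm{softmax}(\tau W^\top z),\qquad W^\top W=P,\qquad W^\top U=\rho\nu P,$$

where $\tau\in(0,\infty]$. The value $\tau=\infty$ means hard labels, with ties broken by index. For $C=2$, these conditions are only a normalization: $\rho$ is the cosine between the classifier's weight vector and the class mean. Set $\rho_0=\sqrt{(C-1)/D}\le 1$ and $\tau'=\tau\sqrt{\gamma^\top\Sigma\gamma}$.

**Proposition 3.4 (Threshold).** *The ratio $\alpha/J$ is a function of $(r,\tau',\rho)$ that extends continuously to $[0,\infty)\times(0,\infty]\times(0,1]$. If $\rho\ge\rho_0$, it is positive for all $r>0$. If $\rho<\rho_0$, it is negative at $r=0$.*

For two classes the threshold is mild, since a uniformly random direction already has mean squared cosine $1/D$ with the class mean.

## 4 Convergence of Matcha

We now pass from one step to the whole run. Two difficulties remain: the growth of $|\gamma_t|$ shrinks the effective step size, and the same dependent nodes are reused in every epoch. Throughout, assume

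$$J(\gamma_0)>0,\qquad 0<\eta\le\frac{|\gamma_0|^2}{32\kappa\bar\alpha},\tag{6}$$

and let $J_{\min}=\min\{J(\gamma_0),J_*/2\}$. In the Gaussian model, the first condition says $a^\top\gamma_0>0$. The choice $\gamma_0=(1,0,\dots,0)$ satisfies it under every structure shift.

### 4.1 Arbitrary graphs

**Theorem 4.1 (Linear convergence).** *Consider any data and any `BaseTTA`. Suppose that $\alpha_t\ge\alpha_0>0$ and $|e_t|\le\varepsilon$ in each epoch with $J(\gamma_t)\ge J_{\min}$, where $\varepsilon\le\alpha_0J_*/\sqrt{2\kappa}$. Then*

$$J_*-J(\gamma_T)\le\exp\Big(-\frac{\alpha_0J_*\eta T}{2\kappa|\gamma_0|^2}\Big)+\frac{\kappa\varepsilon^2}{\alpha_0^2J_*}.$$

The pseudo-labels may change arbitrarily between epochs. The residual error is governed by the leak, which vanishes in the Gaussian model.

### 4.2 Removing the error floor

From now on, $J$, $\mathrm{Acc}$ and (6) refer to a fixed Gaussian hop model, while Matcha runs on a finite graph with node average $\mathbb E_N$. In epoch $t$, `BaseTTA` outputs $\hat y_i=f_t(H_i\gamma_t)$, where $f_t$ may depend on the entire target graph. Define the discrepancy

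$$\omega=|(\mathbb E_N-\mathbb E)H^\top H|+\max_{t<T,\,c}\big|(\mathbb E_N-\mathbb E)[(1,H)f_{t,c}(H\gamma_t)]\big|,$$

where the model expectation treats $f_t$ and $\gamma_t$ as fixed.

**Theorem 4.2 (Convergence in accuracy).** *Suppose that, whenever $J(\gamma_t)\ge J_{\min}$, the pair $(f_t,\gamma_t)$ has gain at least $\alpha_0>0$ and pseudo-class masses at least $\pi_0>0$ under the model. Then*

$$\mathrm{Acc}_*-\mathrm{Acc}(\gamma_T)\le c_1(e^{-c_2\eta T}+\omega^2).$$

**Homogeneous graphs.** Fix an undirected graph and labels with class frequencies $\pi_c$, and draw independent attributes $x_i\sim\mathcal N(\mu_{y_i},\Gamma)$. Let the $k$-hop representations be $A_kX$, where $A_k$ is row-stochastic and supported on pairs at distance at most $K$. Call node $i$ *typical* if

$$\sum_j(A_k)_{ij}\mu_{y_j}=a_k\mu_{y_i},\qquad (A_kA_l^\top)_{ii}=\Sigma_{kl}\qquad\text{for all }k,l.$$

Let $\zeta$ be the fraction of atypical nodes, and let $\chi$ be the largest size of a ball of radius $2K$. The assumption of Bao et al. that all nodes share the same degree and homophily gives $\zeta=0$, with $\chi\le d^2+1$ for one hop. On such a two-class graph, if the $A_k$ are powers of the normalized adjacency matrix, every node whose $K$-ball is a tree is typical.

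To bound $\omega$, let $\mathbf e_y$ be the one-hot label and put

$$\omega_{\rm lin}=|(\mathbb E_N-\mathbb E)H^\top H|+\sup_Q\big|(\mathbb E_N-\mathbb E)[(1,\mathbf e_y,H)1_Q(H)]\big|.$$

Here $Q$ ranges over sets defined by $C-1$ strict or weak affine inequalities. Let $\mathcal W$ be the 2-Wasserstein distance between the empirical and model laws of $(\mathbf e_y,H)$.

**Proposition 4.3 (Discrepancy).**

*(a) If each $f_t$ is the softmax or argmax of an affine map, then $\omega\le\omega_{\rm lin}$ for all $T$.*

*(b) On homogeneous graphs, $\mathbb E\,\omega_{\rm lin}^2\lesssim\chi/N+\zeta^2$. If $\chi/N+\zeta\to0$, then $\mathcal W\to0$ in probability.*

*(c) On any graph with $\mathcal W$ below a small constant, $\omega_{\rm lin}\lesssim\mathcal W^{1/3}$. If, in addition, `BaseTTA` is an $L$-Lipschitz map of the whole representation matrix that commutes with row permutations, then the $f_t$ can be chosen so that $\omega\lesssim(1+L\sqrt T)\mathcal W$.*

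In part (c), the Lipschitz constant from (1) is multiplied by a quantity that vanishes on large homogeneous graphs. For symmetric classes, Proposition 3.4 also verifies the gain assumption, which gives our main result.

**Theorem 4.4 (Global convergence with a sharp threshold).** *Consider a homogeneous graph with symmetric classes, and assume (6).*

*(a) Suppose each epoch uses a classifier, possibly data-dependent, with $D\rho_t^2\ge C-1$ and $\tau_t\in[\tau_0,\infty]$, where $\tau_0>0$. Then, for every $T$,*

$$\mathbb E[\mathrm{Acc}_*-\mathrm{Acc}(\gamma_T)]\le c_1\Big(e^{-c_2\eta T}+\frac\chi N+\zeta^2\Big).$$

*If `BaseTTA` first subtracts the mean representation, the bound also holds under any attribute shift $x_i\mapsto x_i+\Delta\mu$.*

*(b) Fix a classifier with $D\rho^2<C-1$, and fix $|\gamma_0|$. There is $J_1>0$ such that every initialization with $0<J(\gamma_0)\le J_1$ collapses. That is, along any sequence of graphs with $\chi/N+\zeta\to0$, we have $\mathrm{Acc}(\gamma_T)\to1/C$ in probability as $N\to\infty$ and then $T\to\infty$.*

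Under the pure structure shift of Bao et al., the source classifier has $\rho=1$. Part (a) then gives (2), with optimal weights proportional to their $d^{(k)}(2h^{(k)}-1)$. The change of criterion from gradient norm to accuracy is necessary: $|\nabla\mathcal L(\gamma_t)|$ can stay bounded away from zero while the accuracy converges to its optimum (Appendix C.1).

### 4.3 Random degrees and homophily

In the contextual stochastic block model (CSBM; Deshpande et al., 2018), degree and homophily vary between nodes. Draw uniform i.i.d. labels and Gaussian attributes with symmetric classes. Connect each pair independently, with probability $Cdh/N$ within a class and $Cd(1-h)/((C-1)N)$ across classes. We use the scaling

$$h=\frac1C+\frac{C-1}{C}\frac{\lambda}{\sqrt d},\qquad H_i^{(k)}=d^{-k/2}\sum_{j:\,\mathrm{dist}(i,j)=k}x_j,$$

with fixed $\lambda\in\mathbb R$, which keeps the accuracy nontrivial as $d$ grows. Negative $\lambda$ corresponds to heterophily.

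We make one change to Matcha: the PIC loss is computed on the logits $W^\top H_i\gamma$. The relevant Gaussian hop model has dimension $C-1$, class means $\rho\nu P\mathbf e_c$, $\Gamma=I$, and

$$a_k=\lambda^k,\qquad\Sigma_{kl}=1_{k=l}+\frac{\rho^2\nu^2}{C}\sum_{j=1}^{\min(k,l)}\lambda^{k+l-2j}.\tag{7}$$

**Theorem 4.5 (PIC loss on the logits).** *Fix $W$ with any alignment $\rho>0$, let $\tau_t\in[\tau_0,\infty]$, and assume (6) for the model (7). Let $\widehat{\mathrm{Acc}}(\gamma)$ be the fraction of nodes whose largest logit is the correct one. Then, simultaneously for all $T$,*

$$\max_\gamma\widehat{\mathrm{Acc}}(\gamma)-\widehat{\mathrm{Acc}}(\gamma_T)\le c_1e^{-c_2\eta T}+o(1),$$

*where $o(1)$ tends to zero in probability as $N\to\infty$ and then $d\to\infty$.*

The algorithm therefore asymptotically matches hop weights chosen with all target labels in hand. Without the change, the optimal weights need not even be a fixed point (Appendix C.2).

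## 5 Conclusion

We analyzed Matcha through the gain and leak of its pseudo-labels. For Gaussian data the leak vanishes, so an unsupervised step follows a supervised gradient. This gives global linear convergence in accuracy with no error floor, an exact condition on the classifier, and a simple modification that is asymptotically optimal on the CSBM.

## A Theoretical analysis

### A.1 Proof of Proposition 3.1

Take 24 stars with three leaves each, and let $\theta_j=2\pi j/24$. In star $j$, the leaves have attributes $(\cos\theta_j,\cos(\theta_j+\pi/4))$ and the center has attributes $(\sin\theta_j,\sin(\theta_j+\pi/4))$. Let $\hat y=\mathrm{softmax}(z_1,-z_1)$.

Identify $\gamma$ and the rows of $H$ with complex numbers. Among both leaves and centers, the first row $h$ is uniform on the 24th roots of unity. The second row is $e^{i\pi/4}h$ at leaves and $e^{-i\pi/4}h$ at centers. Hence $\mathbb EH=0$, $S=I$, and both pseudo-classes have mass $1/2$. Put

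$$m=\mathbb E[h\tanh(h^\top\gamma)],\qquad q=\tfrac34e^{i\pi/4}+\tfrac14e^{-i\pi/4}.$$

Then $B=mm^\top+(qm)(qm)^\top$ and $1+q^2=\frac{11}8+\frac i2$. Let $\delta$ be the angle from $\gamma$ to $m$. By (3), the counterclockwise component of $G$ is

$$\frac{|m|^2}{|\gamma|}\,\mathrm{Im}\big[e^{2i\delta}(1+q^2)\big].$$

The vector $m$ is the gradient of the convex function $\mathbb E\log\cosh(h^\top\gamma)$, which is invariant under reflection in each axis of the 24-gon. Apply monotonicity of the gradient to $\gamma$ and its mirror image. This shows that $m$ lies weakly on the same side of each axis as $\gamma$. If $\gamma$ lies on an axis, so does $m$, by symmetry. Thus $|\delta|\le\pi/24$, and the imaginary part above is at least

$$\tfrac12\cos\tfrac\pi{12}-\tfrac{11}8\sin\tfrac\pi{12}>\tfrac18.$$

Concavity of $\tanh$ on $[0,\infty)$ gives $1\ge|m|\ge m^\top\gamma/|\gamma|\ge\frac12\tanh|\gamma_0|$. So every step is counterclockwise, and $|G_t||\gamma_t|$ lies between two positive constants. Therefore $|\gamma_t|^2=O(t+1)$.

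The rotation angle $\arctan(\eta|G_t|/|\gamma_t|)$ is then $\Omega(1/(t+1))$, and it is less than $\pi/2$. These angles have infinite sum, so each $h_i^\top\gamma_t$ changes sign infinitely often.

Finally, $m$ and $\gamma/|\gamma|$ are bounded with bounded first and second derivatives on $\{|\gamma|\ge|\gamma_0|\}$. This gives the stated smoothness of $\mathcal L$. ∎

### A.2 Proof of Proposition 3.2

Taking inner products of the decomposition with $F-J\hat z$ and with $\hat z$ gives

$$\alpha=\frac{\langle F-J\hat z,\Pi\hat z\rangle}{1-J^2},\qquad\langle\hat z,\Pi\hat z\rangle=\alpha J+\alpha'.\tag{8}$$

Since $\|F-J\hat z\|^2=1-J^2$ and $\|\Pi\hat z\|\le1$, we have $|\alpha|\le\bar\alpha$. By (3),

$$G=\frac2{\|z\|}\mathbb E\big[\bar H^\top(\Pi\hat z-\langle\hat z,\Pi\hat z\rangle\hat z)\big]=\frac2{\|z\|}\mathbb E\big[\bar H^\top(\alpha(F-J\hat z)+R)\big].$$

Now use $\nabla J=\mathbb E[\bar H^\top(F-J\hat z)]/\|z\|$. ∎

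### A.3 Proof of Proposition 3.3

(a) Write an arbitrary vector as $\gamma'=k\gamma+\gamma''$ with $\gamma^\top\Sigma\gamma''=0$. Then

$$H\gamma'=kz+(a^\top\gamma'')\mu_y+\Gamma^{1/2}\Xi\Sigma^{1/2}\gamma''.$$

The last term is centered and independent of $(z,y)$. The residual $R$ is a function of $(z,y)$ and is orthogonal to $z$ and $\mu_y$. Hence $\langle H\gamma',R\rangle=0$ for all $\gamma'$, so $e=0$.

(b) Accuracy depends only on $|r|$. It is nondecreasing in $|r|$, because shrinking $s+n$ and adding independent Gaussian noise simulates any smaller value. It is Lipschitz in $r$, because $r\mapsto\mathcal N(r\mu_c,\Gamma)$ is Lipschitz in total variation. By Cauchy–Schwarz, $r$ is maximized at $\Sigma^{-1}a$. Finally,

$$J=\frac{r\|\mu_y\|}{\sqrt{r^2\|\mu_y\|^2+\mathrm{tr}\,\Gamma}},$$

so $J_*<1$ and $r$ is an increasing Lipschitz function of $J\in[-J_*,J_*]$.

(c) We have $J=\|s\|/\|s+n\|$, $1-J^2=\|n\|^2/\|s+n\|^2$, and

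$$F-J\hat z=\frac{\|n\|^2s-\|s\|^2n}{\|s\|\,\|s+n\|^2}.$$

Substituting into (8) gives (5).

For the lower bound, draw a class $\hat c$ from $\hat y$. Then $\mathbb P(\hat c\ne y)\le\theta\pi_{\min}$ and $\langle A,\Pi A\rangle=\|\mathbb E[A\mid\hat c]\|^2$. Since $|\mu_c-\mu_{c'}|^2\le2\|\mu_y\|^2/\pi_{\min}$,

$$\|s\|^2-\langle s,\Pi s\rangle\le r^2\,\mathbb E|\mu_y-\mu_{\hat c}|^2\le2\theta\|s\|^2.$$

Each pseudo-class has mass at least $\pi_{\min}/2$. Also,

$$|\mathbb E[n1_{\hat c=c}]|^2=|\mathbb E[n(1_{\hat c=c}-1_{y=c})]|^2\le\|\Gamma\|_2\,\mathbb E(1_{\hat c=c}-1_{y=c})^2.$$

Summing over $c$ gives $\langle n,\Pi n\rangle\le4\theta\|\Gamma\|_2$. Insert these bounds into (5), using $|\langle A,\Pi n\rangle|\le\|A\|\langle n,\Pi n\rangle^{1/2}$ for $A=s$ and $A=s+n$. ∎

### A.4 Proof of Proposition 3.4

We first prove an inequality for the softmax of a Gaussian vector. For $g\sim\mathcal N(0,I_C)$ and $m\ge0$, let

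$$p=\mathrm{softmax}(\tau'(m\mathbf e_1+g)),\qquad\varphi(m)=\mathbb E[p_1-p_2],\qquad\psi(m)=\frac{\mathbb E[g^\top p]}{C-1}.$$

**Lemma A.1.** *The functions $\varphi,\varphi',\psi$ are jointly continuous in $(m,\tau')\in[0,\infty)\times(0,\infty]$. Moreover $\varphi(0)=0$, $\varphi'(0)=\psi(0)>0$, and $\varphi(m)>m\psi(m)>0$ for $m>0$.*

*Proof.* We use the change of measure

$$\mathbb E\,\phi(m\mathbf e_1+g)=\mathbb E[\phi(g)e^{mg_1-m^2/2}].$$

With dominated convergence, it gives the continuity claims. Symmetry gives $\varphi(0)=0$.

Let $\tau'<\infty$ and $q=\mathrm{softmax}(\tau'g)$. Differentiating $\varphi=(C\,\mathbb Ep_1-1)/(C-1)$, and applying Gaussian integration by parts to $\psi$, gives

$$\varphi'=C\tau'\,\mathbb E[p_1p_2],\qquad\psi=\frac{\tau'}{C-1}\sum_{c\ne c'}\mathbb E[p_cp_{c'}]=\frac{\tau'}{C-1}\mathbb E[1-|p|^2].$$

For $C\ge3$, changing measure and exchanging $g_1$ with $g_2$ gives

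$$\mathbb E[(p_1-p_2)p_3]=\tfrac12e^{-m^2/2}\,\mathbb E[q_3(q_1-q_2)(e^{mg_1}-e^{mg_2})]\ge0.$$

Hence $\mathbb E[p_cp_{c'}]\le\mathbb E[p_1p_2]$ for all $c\neq c'$, which is also trivially true for $C=2$. Thus $0\le\psi\le\varphi'$, with $\psi(0)=\varphi'(0)$. Both facts extend to $\tau'=\infty$ by continuity.

Next we show that $\psi$ is strictly decreasing. For finite $\tau'$, we have $\psi'=-\frac{2\tau'^2}{C-1}\mathbb E[p_1(p_1-|p|^2)]$. Changing measure and symmetrizing over all coordinates gives, for $m>0$,

$$\mathbb E[p_1(p_1-|p|^2)]=\frac{e^{-m^2/2}}{2C}\,\mathbb E\sum_{c,c'}q_cq_{c'}(q_c-q_{c'})(e^{mg_c}-e^{mg_{c'}})>0.$$

For $\tau'=\infty$, we have $(C-1)\psi=\mathbb E\max_c(m\mathbf e_1+g)_c-m\,\mathbb Ep_1$. Its derivative is $-m\frac{d}{dm}\mathbb Ep_1$. This is negative for $m>0$, because $\mathbb Ep_1=\mathbb E[\Phi(m+g_1)^{C-1}]$, where $\Phi$ is the standard normal CDF.

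Being nonnegative and strictly decreasing, $\psi$ is positive. Therefore $\varphi(m)\ge\int_0^m\psi>m\psi(m)$. ∎

*Proof of Proposition 3.4.* Put $m=\rho\nu r$ and $g=W^\top n+\xi\mathbf 1/\sqrt C$, where $\xi$ is an independent standard Gaussian. Then $g\sim\mathcal N(0,I_C)$ and $\mathbb E[n\mid g,y]=Wg$. Softmax ignores multiples of $\mathbf 1$, so $\hat y=\mathrm{softmax}(\tau'(m\mathbf e_y+g))$.

The matrix $\mathbb E[g\hat y^\top]$ is invariant under simultaneous permutations of rows and columns. It annihilates $\mathbf 1$ and has trace $(C-1)\psi$, so it equals $\psi P$. Writing $w_c$ for the columns of $W$ and using $U\mathbf 1=W\mathbf 1=0$, we get

$$\mathbb E\hat y_c=\frac1C,\qquad\mathbb E[s\hat y_c]=\frac{r\varphi}C\mu_c,\qquad\mathbb E[n\hat y_c]=\psi w_c.$$

It follows that

$$\langle s,\Pi s\rangle=\varphi^2\|s\|^2,\qquad\langle s,\Pi n\rangle=(C-1)m\varphi\psi,\qquad\langle n,\Pi n\rangle=C(C-1)\psi^2.$$

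Since $\|s\|^2=r^2\nu^2(C-1)/C$ and $\|n\|^2=D$, equation (5) becomes

$$\frac\alpha J=\varphi\,(\varphi-\rho_0^2m\psi)+C\psi\Big(\rho^2\frac\varphi m-\rho_0^2\psi\Big).$$

By Lemma A.1, both terms are positive when $m>0$ and $\rho_0\le\rho\le1$. The expression extends continuously to $m=0$, where it equals $C\psi(0)^2(\rho^2-\rho_0^2)$. ∎

## B Convergence analysis

### B.1 Proof of Theorem 4.1

The proof uses only the form (4), the orthogonality $G_t\perp\gamma_t$, and the bounds on $\alpha_t$ and $e_t$.

**One step.** Let $x=S^{1/2}\gamma$, $u=x/|x|$ and $x_*=S^{1/2}\gamma_*$. Then $J=x_*^\top u$ and $|x_*|=J_*$. Put $b=x_*-Ju$, so that $b\perp u$ and $|b|^2=J_*^2-J^2$. As a function of $x$, $J$ has gradient $b/|x|$ and Hessian

$$-|x|^{-2}\big(ub^\top+bu^\top+J(I-uu^\top)\big).$$

The Hessian has norm at most $\sqrt2/|x|^2$. Hence, for $|\Delta|\le1/8$, the value of $J$ at $u+\Delta$ is within $|\Delta|^2$ of $J+b^\top\Delta$.

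Define $v=\alpha_tb+e_t$, $\Lambda=2\eta S/|x_t|^2$ and $|v|_\Lambda^2=v^\top\Lambda v$. By (4) and orthogonality,

$$\frac{x_{t+1}}{|x_t|}=u+\Lambda v,\qquad|\gamma_{t+1}|^2=|\gamma_t|^2+2\eta|v|^2_\Lambda.\tag{9}$$

By (6) and $|\gamma_t|\ge|\gamma_0|$, we have $\|\Lambda\|_2\le1/(16\bar\alpha)$. The smallest eigenvalue $\ell_t$ of $\Lambda$ satisfies $\ell_t=\|\Lambda\|_2/\kappa\ge2\eta/(\kappa|\gamma_t|^2)$. Whenever $|v|\le2\bar\alpha$, the Taylor bound gives

$$\big|J(\gamma_{t+1})-J(\gamma_t)-b^\top\Lambda v\big|\le\frac{|v|_\Lambda^2}{16\bar\alpha}.\tag{10}$$

Suppose $J(\gamma_t)\ge J_{\min}$. Then $|v|\le\bar\alpha+\varepsilon\le2\bar\alpha$. Combining (10) with the identity $2\alpha_tb^\top\Lambda v=\alpha_t^2|b|_\Lambda^2+|v|_\Lambda^2-|e_t|_\Lambda^2$ yields

$$J(\gamma_{t+1})-J(\gamma_t)\ge\frac{\alpha_0}2|b|_\Lambda^2+\frac{|v|_\Lambda^2}{4\bar\alpha}-\frac{\kappa\ell_t\varepsilon^2}{2\alpha_0}.$$

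Let

$$\delta_t=J_*-J(\gamma_t),\qquad\bar\delta=\frac{\kappa\varepsilon^2}{\alpha_0^2J_*}\le\frac{J_*}2,\qquad k_t=\frac{\alpha_0J_*\ell_t}2\in(0,1).$$

Since $|b|^2\ge J_*\delta_t$, we obtain

$$\delta_{t+1}-\bar\delta\le(1-k_t)(\delta_t-\bar\delta)-\frac{|v|_\Lambda^2}{4\bar\alpha}.\tag{11}$$

**Iteration.** By induction, $\delta_t\le\max\{\delta_0,\bar\delta\}$. Hence $J(\gamma_t)\ge J_{\min}$, and (11) holds in every epoch.

If $\delta_T\le\bar\delta$, we are done. Otherwise, (11) shows that $\delta_t>\bar\delta$ for all $t\le T$, and so $|v|_\Lambda^2\le4\bar\alpha(\delta_t-\delta_{t+1})$. Summing in (9) gives

$$|\gamma_t|^2\le|\gamma_0|^2+8\eta\bar\alpha\le2|\gamma_0|^2.$$

Thus $k_t\ge\alpha_0J_*\eta/(2\kappa|\gamma_0|^2)$. Iterating (11) from $\delta_0\le1$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

The accuracy gap is at most one. By enlarging $c_1$, we may therefore assume that $\omega$ is below any fixed small constant.

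Consider an epoch with $J(\gamma_t)\ge J_{\min}$. Let $S_N,B_N,G_N$ be the empirical quantities, and let $S,B,G$ be those of the model at $(f_t,\gamma_t)$. Since $\sum_cf_{t,c}=1$, we have $|\mathbb E_NH|\le C\omega$. The empirical pseudo-class masses are at least $\pi_0/2$. The definitions then give $|S_N-S|+|B_N-B|\lesssim\omega$.

By (3), $|\gamma|G$ is a function of $(B,S,\gamma/|\gamma|)$. It is Lipschitz on bounded sets where $S$ is uniformly positive definite, and $0\preceq B\preceq S$. Hence

$$|G_N-G|\lesssim\omega/|\gamma_t|.\tag{12}$$

By Proposition 3.3(a), $G=2\alpha_t\nabla J$. So $G_N$ has the form (4) for the model, with

$$e_t=\tfrac12\|z\|S^{-1/2}(G_N-G),\qquad|e_t|\lesssim\omega.$$

Also $G_N\perp\gamma_t$. Appendix B.1 therefore applies with $\varepsilon\lesssim\omega$, and Proposition 3.3(b) converts its conclusion into accuracy. ∎

### B.3 Proof of Proposition 4.3

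(a) For an affine argmax, $f_c(H\gamma)$ is an indicator $1_Q(H)$. A softmax is the expectation of an argmax after adding independent Gumbel variables to the logits. It is therefore an average of such indicators.

(b) Greedily color the nodes with $\chi$ colors so that nodes of one color are more than $2K$ apart. Split the typical nodes by color and label into at most $C\chi$ groups, of sizes $N_j$. Within a group, the $H_i$ depend on disjoint sets of attributes, so they are i.i.d. from the model conditioned on the label.

We use the following bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class with square-integrable envelope and $n$ i.i.d. samples, the supremum of the centered sums has $L^2$ norm $O(\sqrt n)$. The constant depends only on the VC index and the $L^2$ norm of the envelope.

Each coordinate in $\omega_{\rm lin}$ is a fixed function times indicators from a VC class, so the bound applies to each group. Each atypical node contributes $O(1)$ in $L^2$, because the $A_k$ are row-stochastic. Since the class frequencies equal the priors, Minkowski's inequality gives

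$$(\mathbb E\,\omega_{\rm lin}^2)^{1/2}\lesssim\frac1N\sum_j\sqrt{N_j}+\zeta\lesssim\sqrt{\chi/N}+\zeta.$$

The same grouping gives a law of large numbers for each bounded continuous function and for the second moment. Weak convergence together with convergence of second moments is equivalent to 2-Wasserstein convergence, so $\mathcal W\to0$ in probability.

(c) Couple the model $(y,H)$ optimally with an empirical sample $(y',H')$. By Cauchy–Schwarz, the second moments differ by $O(\mathcal W)$.

If $1_Q(H)\ne1_Q(H')$, then either $|H-H'|>\ell$, or $H$ is within $\ell$ of one of $C-1$ hyperplanes. Unit linear functionals of $H$ have uniformly bounded densities, so this event has probability $\lesssim\mathcal W^2/\ell^2+\ell$. Taking $\ell=\mathcal W^{2/3}$ and applying Cauchy–Schwarz gives $\omega_{\rm lin}\lesssim\mathcal W^{1/3}$.

For the second claim, apply the Lipschitz condition to the representation matrix and its copy with rows $i,j$ exchanged. Equivariance gives

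$$|\hat y_i-\hat y_j|\le L|H_i\gamma_t-H_j\gamma_t|.$$

By Kirszbraun's theorem and projection onto the simplex, $\hat y_i=f_t(H_i\gamma_t)$ for an $L$-Lipschitz $f_t$. The coupling then gives $\omega\lesssim(1+L\max_{t<T}|\gamma_t|)\mathcal W$.

For small $\mathcal W$, we have $S/2\preceq S_N\preceq2S$ and $0\preceq B_N\preceq S_N$, so the steps are bounded. They are orthogonal to $\gamma_t$, so $|\gamma_t|^2\lesssim1+t$. ∎

### B.4 Proof of Theorem 4.4

(a) When $J(\gamma_t)\ge J_{\min}$, the value $r$ lies in a compact subset of $(0,\infty)$. Moreover $\rho_t\in[\rho_0,1]$ and

$$\tau_t'\in\big[\tau_0\lambda_{\min}(\Sigma)^{1/2}|\gamma_0|,\ \infty\big].$$

Proposition 3.4 and compactness give a uniform gain $\alpha_0>0$. The pseudo-class masses are $1/C$. Theorem 4.2 and Proposition 4.3(a,b) prove the bound.

With mean subtraction, the shift cancels. The run is then the same as on the unshifted data $H_i-H_{\rm av}$, where $H_{\rm av}=\mathbb E_NH$ and $|H_{\rm av}|\le\omega_{\rm lin}$. We may assume $\omega_{\rm lin}\le1$, since otherwise the accuracy gap is at most $\omega_{\rm lin}^2$.

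The sets $Q$ are closed under translation. Hence the translated data have discrepancy $O(\omega_{\rm lin})$ from the translated model. Within each class, the likelihood ratio of the translated model to the original is $1+O(|H_{\rm av}|)$ in $L^2$. By Cauchy–Schwarz, the discrepancy from the original model is also $O(\omega_{\rm lin})$, and the same proof applies.

(b) First run Matcha on the model itself. By Proposition 3.4 and compactness in $\tau'$, there are $J_1\in(0,J_*/2]$ and $k_0>0$ such that

$$k:=-\alpha/J\ge k_0\qquad\text{whenever }0<J\le J_1\text{ and }|\gamma|\ge|\gamma_0|.$$

Appendix A.4 shows that $\langle s,\Pi(s+n)\rangle\ge0$, so (5) gives $k\le\|s+n\|/\|n\|\le\bar\alpha$.

In the notation of Appendix B.1, $v=-kJb$ and $k|b|_\Lambda^2\le1/16$. The error in (10) is at most $kJ|b|_\Lambda^2/16$. Therefore

$$0<J(\gamma_{t+1})\le J(\gamma_t)\big(1-\tfrac12k|b|_\Lambda^2\big),\qquad|v|_\Lambda^2\le2\bar\alpha\big(J(\gamma_t)-J(\gamma_{t+1})\big).$$

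By (9), $|\gamma_t|^2\le2|\gamma_0|^2$. Since $|b|^2\ge\frac34J_*^2$, the correlation $J(\gamma_t)$ tends to zero geometrically. Thus $r\to0$ and $\mathrm{Acc}(\gamma_t)\to1/C$.

The model update is continuous where $J>0$. Estimate (12) holds uniformly in $\gamma$ with $\omega_{\rm lin}$ in place of $\omega$, since the model masses are always $1/C$. As $\omega_{\rm lin}\to0$ in probability, induction on $t$ shows that each finite-graph iterate converges in probability to the corresponding model iterate. ∎

### B.5 Proof of Theorem 4.5

The projected attributes $W^\top x_i$ lie in $\mathbf 1^\perp\cong\mathbb R^{C-1}$ and have law $\mathcal N(\rho\nu P\mathbf e_{y_i},P)$. We first show that $\mathcal W\to0$ for the model (7).

**The limit $N\to\infty$.** For fixed $d$, the labeled graph converges locally in probability to a Galton–Watson tree (van der Hofstad, 2024, Chapter 3). The root has a uniform label, and each node has $\mathrm{Poisson}(d)$ children. A child keeps its parent's label with probability $h$ and otherwise takes a uniform different label.

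The attributes are independent given the labels, and the fraction of node pairs within distance $2K$ vanishes. Hence the empirical law of $(y_i,W^\top H_i)$ converges weakly in probability to the law at the root.

Ball sizes are dominated by a branching process with $\mathrm{Bin}(N,Cd/N)$ offspring. So $\mathbb E|H_i|^4$ is bounded in $N$, and the convergence also holds in 2-Wasserstein distance.

**The limit $d\to\infty$.** We use the linear recursion for type counts underlying Kesten and Stigum (1966). Let $n_k\in\mathbb N^C$ count the labels at depth $k$, let $N_k=\mathbf 1^\top n_k$, and put $V_k=d^{-k/2}Pn_k$. Given the first $k$ generations, $n_{k+1}$ has independent Poisson coordinates with mean vector

$$\lambda\sqrt d\,n_k+(d-\lambda\sqrt d)\,N_k\mathbf 1/C.$$

Inductively $N_k/d^k\to1$ in probability, so each mean is $d^{k+1}(1/C+o_{\mathbb P}(1))$.

Thus $\xi_{k+1}=V_{k+1}-\lambda V_k$ is conditionally centered, and its conditional law tends to $\mathcal N(0,P/C)$ by the Poisson central limit theorem. This limit does not depend on the past. Therefore $\xi_1,\dots,\xi_K$ converge jointly to independent Gaussians, independent of the root label.

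Column $k$ of the projected hop matrix at the root equals

$$\rho\nu\Big(\lambda^kP\mathbf e_y+\sum_{j=1}^k\lambda^{k-j}\xi_j\Big)+\sqrt{N_k/d^k}\;g_k,$$

where the $g_k\sim\mathcal N(0,P)$ are independent of each other and of the tree. The weak limit is exactly (7). Second moments also converge, because the terms are orthogonal, $\mathbb E|\xi_j|^2=(C-1)/C$, and $\mathbb EN_k=d^k$ for every $d$. Hence $\mathcal W\to0$ in the iterated limit, and $\omega_{\rm lin}\to0$ by Proposition 4.3(c).

**Accuracy.** In the projected model, the dimension is $C-1$ and the classifier has alignment one. The threshold holds with equality, so the gain is bounded below as in Appendix B.4(a). Theorem 4.2 applies, and for small $\omega_{\rm lin}$ its proof gives $J(\gamma_T)>0$.

When $J>0$, choosing the largest logit is the Bayes rule of the model. For every $\gamma$, the model accuracy of this rule is at most $\mathrm{Acc}_*$ and is within $C\omega_{\rm lin}$ of $\widehat{\mathrm{Acc}}(\gamma)$. The gap in the theorem is therefore at most

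$$c_1(e^{-c_2\eta T}+\omega_{\rm lin}^2)+2C\omega_{\rm lin}.\qquad\blacksquare$$

## C More discussion

### C.1 The gradient in (1) need not vanish

Run Matcha on the model with $C=2$, $\rho=1$ and a fixed $\tau<\infty$. Let $\xi$ be the coordinate of $z$ along the class mean. For $k>0$,

$$\mathcal L(k\gamma)=1-\frac{\big(\mathbb E[\xi\tanh(k\tau\xi/\sqrt2)]\big)^2}{\|z\|^2}.$$

The derivative at $k=1$ is strictly negative and continuous in $\gamma\ne0$. By (9) and (11) with $\varepsilon=0$, the iterates stay in the annulus $|\gamma_0|\le|\gamma|\le\sqrt2|\gamma_0|$. Hence $\inf_t|\nabla\mathcal L(\gamma_t)|>0$, although the accuracy converges to its optimum. This radial part of the gradient only sharpens the softmax and changes no predicted class.

### C.2 Why Theorem 4.5 uses the logits

Let $\rho=1$, $\lambda\ne0$ and $D>C-1$. Without projection, the limit in Appendix B.5 has $D-C+1$ additional rows of independent standard Gaussian noise. These leave $B$ unchanged and add $(D-C+1)I$ to $S$.

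At $\gamma_*\propto\Sigma^{-1}a$ the projected step is zero, so $B\gamma_*$ and $S\gamma_*$ are positive multiples of $a$. By (3), the unprojected step vanishes only if $\gamma_*$ is also parallel to $a$, that is, only if $a$ is an eigenvector of $\Sigma$. Since $(\Sigma a)_0=a_0$, the eigenvalue would be one. This contradicts

$$a^\top\Sigma a-|a|^2\ge\nu^2\lambda^{2K}/C>0.$$

### C.3 Limitations

The exact threshold is proved for symmetric classes and isotropic noise. For other Gaussian models, we give only the criterion and sufficient condition of Proposition 3.3(c). For non-Gaussian data and for the CSBM at fixed degree, we do not show that the leak vanishes. The constants are not optimized in $D$ or $K$, and $\chi$ may grow exponentially with $K$. We report no experiments.
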